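# Harmonics Without Exact Invariance: Fourier Features at Approximate and Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Marchetti, Hillar, Kragic and Sanborn states that the weights of certain exactly invariant networks are irreducible group representations. We weaken its invariance hypothesis in two ways. First, weights that are approximately invariant on average are close to a single irreducible representation. The bounds hold for all compact groups, do not depend on any dimension, and are attained for orthonormal weights. Second, for Power-Spectral Networks, being a local minimum of the invariance loss already forces harmonics. For finite commutative groups, the penalized training objective has no spurious local minima once the penalty weight is at least 4, while it has some when the weight is below 1. Finally, we recover an unknown finite group $G$ from unitary weights with relative invariance error $1/25$, where the earlier guarantee needed an error below $1/|G|$.

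**Keywords:** invariant neural networks, group representations, stability, optimization landscapes

## 1 Introduction and Related Work

Oscillating weights appear in many trained networks, including image classifiers (Olah et al., 2020), models of modular arithmetic (Nanda et al., 2023), and models trained to ignore a group of transformations (Sanborn et al., 2023). Marchetti et al. (2024) gave an algebraic reason. Suppose that a model determines its weights up to a unitary change of basis in each unit, and is invariant to a finite group. Then each non-degenerate unit is an irreducible representation, up to a linear map.

This explanation concerns exact invariance. Training, however, ends at a point where the invariance error is small, or where no small step reduces it. In this work we show that both conditions lead to harmonics.

The algebraic principle has been extended to deep identifiable models by Shahverdi et al. (2026); see also Agrawal and Ostrowski (2022). Their theorem also assumes exact symmetry. Torralba and Weiss (2026) obtain sinusoidal filters at optima of a contrastive loss on images. For the supervised task of multiplying group elements, Marchetti et al. (2026) and He et al. (2026) analyze training dynamics. The latter prove that, in a small-output regime, each neuron converges to one irreducible representation, with neurons choosing their frequencies independently in the commutative case. Our results on layers concern coupled neurons, which must divide the whole spectrum among themselves.

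Two mathematical results are close to ours. Gowers and Hatami (2017) show that a pointwise bounded matrix-valued function with large $U^2$ norm correlates with a possibly reducible representation of comparable dimension. We borrow their idea of letting the dimension vary. In our setting there is no pointwise bound, and the representation obtained is irreducible. Next, Jin (2026) shows that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group, a problem arising in Zhai et al. (2020); see also Boumal (2026). That statement is a special case of Theorem 12 below. We claim no novelty for that case, or for the idea of escaping a critical point by pivoting on a largest entry. Our contributions in this direction are to allow subspaces of unequal dimensions and, in Theorem 11, to remove the orthogonality constraint.

### 1.1 Overview of Results

The main result is a quantitative form of the theorem of Marchetti et al. (2024), which is the case $\varepsilon=0$.

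**Informal Theorem 1** (Theorem 6 and Corollary 7). *A unit with average relative invariance error $\varepsilon$ and condition number $\kappa$ lies within relative distance $3\kappa\varepsilon$ of a harmonic. Unitary weights lie within $2\varepsilon$ of a Fourier transform, up to linear maps in each unit and a fraction $4\varepsilon^2$ of the spectrum.*

The second group of results makes no assumption on the size of the error.

**Informal Theorem 2** (Theorems 10, 11 and 12). *A non-degenerate Power-Spectral unit at a local minimum of the invariance loss is exactly a harmonic. For a finite commutative group, every local minimum of the penalized loss of a full layer is the Fourier transform, provided the penalty weight exceeds an absolute constant.*

The last result concerns symmetry discovery.

**Informal Theorem 3** (Theorem 15). *Unitary weights with $\varepsilon\le1/25$ determine the group up to isomorphism, in polynomial time. The labelled multiplication table is determined up to $\varepsilon$ of order $|G|^{-1/2}$, and this order is optimal.*

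## 2 Mathematical Background

We use standard facts on representations of compact groups, for which see Folland (2016).

### 2.1 Groups and Harmonics

Let $G$ be a compact group, and write $\mathbb E_g$ for the Haar average. The space $L^2(G)$ has scalar product $\langle x,y\rangle=\mathbb E_g\overline{x(g)}y(g)$ and carries the action $(g\cdot x)(h)=x(g^{-1}h)$.

The input space $\mathcal X\subseteq L^2(G)$ is a finite-dimensional invariant subspace closed under conjugation. Its elements are continuous functions. For finite $G$ we take $\mathcal X=\mathbb C^G$ unless stated otherwise. Band-limited signals on a homogeneous space of $G$ give another example. Norms of operators are Frobenius norms by default.

**Definition 4.** Let $V$ be a Hilbert space of dimension $d$, and let $\rho$ be an irreducible unitary representation on $V_\rho$. A *harmonic of type $\rho$* is a function $g\mapsto X\rho(g)^\dagger Y$, where $Y\colon V\to V_\rho$ and $X\colon V_\rho\to V$ are linear.

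### 2.2 Weights

The weight of a *unit* of size $d$ is a function $W\colon G\to\mathrm{End}(V)$ with entries in $\mathcal X$. We set $\|W\|^2=\mathbb E_g\|W(g)\|^2$. The unit computes the linear map
$$W(x)=\mathbb E_g\,W(g)x(g).$$
Its *condition number* $\kappa$ is the ratio of the largest to the smallest of the $d^2$ singular values of this map. Thus $\kappa<\infty$ means that $W$ is surjective, and $\kappa=1$ means that the entries of $W$ are orthogonal and of equal norm.

For $G$ finite of order $n$, a *layer* is a tuple $W=(W_i)$ of units of sizes $d_i$, with $\|W\|^2=\frac1n\sum_id_i\|W_i\|^2$. It is *unitary* if the entries of all the $\sqrt{d_i}\,W_i$ together form an orthonormal basis of $\mathbb C^G$. The Fourier transform is the unitary layer $W_i(g)=\rho_i(g)^\dagger$, where $\rho_i$ runs over the irreducible representations.

## 3 Theoretical Results

We measure invariance by how much of a translation cannot be absorbed by a linear map inside the unit. All theorems are proved in Appendix A.

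**Definition 5.** The *defect* $\varepsilon(W)\in[0,1]$ of a non-zero unit is given by
$$\varepsilon(W)^2=\frac{1}{\|W\|^2}\ \mathbb E_g\min_{U\in\mathrm{End}(V)}\|g\cdot W-WU\|^2 .$$
For a unitary layer, $\varepsilon(W)^2=\frac1n\sum_id_i^2\,\varepsilon(W_i)^2$.

**Theorem 6.** *Let $W$ be a surjective unit of size $d$, with condition number $\kappa$ and defect $\varepsilon$.*

1. *There is a harmonic $\widetilde W$, of some type $\rho$, such that*
$$\|W-\widetilde W\|\le3\kappa\varepsilon\,\|W\|,\qquad\left|\frac{\dim\rho}{d}-1\right|\le4\kappa^2\varepsilon^2 .$$
2. *If $\kappa=1$ and $c=1-\varepsilon^2$, there is a harmonic $\widetilde W$, of some type $\rho$, such that*
$$\|W-\widetilde W\|^2\le(1-c^2)\,\|W\|^2,\qquad c\le\frac{\dim\rho}{d}\le\frac1c .$$

The second part remains informative when the defect is close to 1.

To recover the theorem of Marchetti et al. (2024), note that its hypotheses give $\kappa<\infty$ and $g\cdot W=WU_g$ with $U_g$ unitary. Hence $\varepsilon=0$, so $W(g)=X\rho(g)^\dagger Y$ with $\dim\rho=d$. Surjectivity makes $X$ and $Y$ invertible. Then $U_g=Y^{-1}\rho(g)Y$ is an irreducible unitary representation and $W(g)=XY\,U_g^\dagger$, which is their conclusion.

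In a unitary layer, almost all of the spectrum must appear.

**Corollary 7.** *Let $G$ be finite and let $W$ be a unitary layer with defect $\varepsilon$. There are a set $J$ of units and harmonics $\widetilde W_i$, $i\in J$, of pairwise non-isomorphic types $\rho_i$, such that*
$$\|W-\widetilde W\|\le2\varepsilon,\qquad\sum_{i\in J}(\dim\rho_i)^2\ge(1-4\varepsilon^2)\,|G|,$$
*where $\widetilde W_i=0$ for $i\notin J$.*

### 3.1 Examples

We first examine the sharpness of Theorem 6. The defects below are computed from Equation (2) in the Appendix.

**Example 8.**

- Let $G$ be commutative and $W=d^{-1/2}(\chi_{ab})_{a,b}$, with $d^2$ distinct characters. Then $\kappa=1$ and $c=1/d$. The nearest harmonic has squared relative distance exactly $1-c^2$, and $\dim\rho/d=c$.
- Let $W$ be a $d\times d$ corner of $\rho^\dagger$, where $\dim\rho=D>d$. Then $\kappa=1$ and $c=d/D$. Since $W$ is orthogonal to harmonics of all other types, the bound $1/c$ is attained. For $D=d+1$ we get $\varepsilon^2=1/(d+1)$. Thus no dimension-free statement can require $\dim\rho=d$.
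- Let $G$ be commutative and $W=\begin{pmatrix}\chi_1&s\chi_2\\ s\chi_3&\chi_4\end{pmatrix}$, with distinct characters and $0<s\le1$. Then $\kappa=1/s$ and $\varepsilon=\sqrt2s/(1+s^2)$. Every harmonic has relative distance at least $1/\sqrt2\ge\kappa\varepsilon/2$. So the linear dependence on $\kappa$ is necessary.

In concrete models, the defect is controlled by the error in the outputs. Let $x$ be a standard complex Gaussian in $\mathcal X$. A *Power-Spectral* unit computes $\varphi(W,x)=W(x)W(x)^\dagger$, and its invariance loss is
$$\mathcal L(W)=\mathbb E_{x,g}\|\varphi(W,g\cdot x)-\varphi(W,x)\|^2 .$$
We call a unit *normalized* if $\mathbb E_gW(g)^\dagger W(g)=I$. The units of a unitary layer are normalized.

**Proposition 9.** *A normalized unit satisfies $\mathcal L(W)=2d\,\varepsilon(W)^2$. If $d=1$, then for every activation $\sigma\colon\mathbb C\to\mathbb C$ with finite variance $\mathrm{Var}(\sigma)$ under the standard Gaussian,*
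$$\mathbb E_{x,g}|\sigma(W(g\cdot x))-\sigma(W(x))|^2\ \ge\ \mathrm{Var}(\sigma)\,\varepsilon(W)^2 .$$

### 3.2 Extensions to Local Minima

We now drop the assumption that the loss is small, starting with a single unit.

**Theorem 10.** *Let $G$ be compact. Suppose that $W$ is surjective and is a local minimum of $\mathcal L$ among normalized units of size $d$. Then $W$ is a harmonic of some type $\rho$ with $\dim\rho\ge d$.*

For a layer, the units must also avoid one another. Marchetti et al. (2024) train with an orthogonality penalty for this purpose. For commutative groups all units have size 1, and the population form of their objective is
$$\mathcal L_\eta(W)=\sum_{i=1}^k\mathcal L(W_i)+\eta\sum_{i,j=1}^k|\langle W_i,W_j\rangle-\delta_{ij}|^2. \tag{1}$$
Here $\eta$ is rescaled, and we omit their constraint $W_i(1)=1$. A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum has this property.

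**Theorem 11.** *Let $G$ be finite and commutative, let $k\le|G|$, and let $\eta\ge4$. At every second-order critical point of $\mathcal L_\eta$, the $W_i$ are distinct characters multiplied by scalars of modulus one. In particular, for $k=|G|$ the layer is the Fourier transform up to phases.*

*If instead $k=|G|\ge2$ and $0<\eta<1$, then $\mathcal L_\eta$ has a local minimum that is not global.*

With orthonormality imposed as a constraint, we can also treat real weights, non-free actions and non-commutative groups. In the next theorem, $\mathcal X$ is an abstract representation, $x$ is a standard Gaussian in it, and a neuron $w\in\mathcal X$ computes $\varphi(w,x)=|\langle w,x\rangle|^2$.

**Theorem 12.** *Let a compact group act by linear isometries on a finite-dimensional real or complex Hilbert space $\mathcal X$. Suppose that every irreducible representation of dimension greater than one occurs at most once in $\mathcal X$. At every second-order critical point of $\sum_i\mathcal L(w_i)$ among orthonormal $k$-tuples, each $w_i$ lies in an irreducible subspace.*

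The hypothesis holds in the following cases.

- **Real signals on a finite commutative group.** Each neuron is then a real sinusoid.
- **Complex signals on a finite set with any action of a commutative group.** Each neuron satisfies $w(g\cdot s)=\chi(g)w(s)$ for a character $\chi$.
- **Complex signals on any finite group, translated on both sides.** The irreducible subspaces for $G\times G$ are the spans of the entries of each $\rho$, and they are pairwise non-isomorphic. For $k=|G|$, the layer is therefore the Fourier transform up to a unitary change of coordinates in each $\mathrm{End}(V_\rho)$. The dimensions of the representations need not be known in advance.

**Corollary 13.** *In the setting of Theorem 11 with $\eta\ge4$, or of Theorem 12, gradient flow from almost every initial point converges to weights of the form described there.*

For layers of matrix-valued units under one-sided translations, the analogous statement fails, even with the correct sizes.

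**Proposition 14.** *Let $G$ be the dihedral group of order 8. Among unitary layers with sizes $(1,1,1,1,2)$, the function $\sum_i\mathcal L(W_i)$ has a local minimum at which every unit has $\varepsilon^2=1/2$.*

### 3.3 Group Recovery

Suppose that we are given a unitary layer on a set of $n$ points whose group structure is unknown. This differs from recovery from orbits, studied by Mixon and Vose (2024) and Bodmann and Sabnam (2026). For unitary weights, the hypothesis of the recovery theorem of Marchetti et al. (2024) forces $\varepsilon<1/n$ in our normalization. It also requires $W_i(1)=I$.

A larger tolerance is plausible, because groups with close multiplication tables are isomorphic (Drápal, 1992). We obtain one by self-correction, in the spirit of Blum et al. (1993).

For $U=(U_i)\in\bigoplus_i\mathrm{End}(V_i)$, consider the operator on $\mathbb C^G$ that sends each entry of $W_i$ to the corresponding entry of $W_iU_i$. These operators form a space $\mathcal B$, computable from $W$ alone. Put $\|M\|_2^2=\mathrm{tr}(M^\dagger M)/n$, let $\Pi$ be the orthogonal projection onto $\mathcal B$, and let $\delta(M)=\|M-\Pi M\|_2$. Let $E_{cb}$ denote the matrix units. For permutations, let $d_H$ be the fraction of points at which they differ. The procedure is as follows.

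1. For each pair of points $b,c$, find a permutation matrix $\sigma_{bc}$ nearest to $n\,\Pi E_{cb}$. This is a linear assignment problem.
2. List the products $\sigma=\sigma_{bc}\sigma_{b'c'}$ that satisfy $\delta(\sigma)\le8/25$.
3. Group the list by the relation $d_H\le1/2$. In each class, keep a representative minimizing $\delta$.
4. Multiply two representatives by composing them and taking the nearest representative.

**Theorem 15.** *Let $W$ be a unitary layer with defect $\varepsilon\le1/25$. The procedure uses polynomially many arithmetic operations in $n$ and returns a group isomorphic to $G$. If also $\varepsilon^2<1/(8n)$, the representatives are exactly the left translations of $G$.*

In the second case, the labelled table is determined once the identity element is specified. The order $1/n$ for $\varepsilon^2$ is optimal. For $n>4$, exchange the labels of two non-identity elements. This exchange is not an automorphism, since its $n-2$ fixed points cannot form a subgroup, so it changes the table. Each translation changes at no more than four points. Hence the Fourier transform of the relabelled group has $\varepsilon=0$ for one table and $\varepsilon^2\le8/n$ for the other.

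## 4 Conclusions, Limitations, and Future Work

We showed that harmonics emerge under approximate invariance and under local optimality, with constants that do not depend on the group. The group itself can be recovered at a constant level of error.

Several questions remain. The results on local minima concern quadratic activations and the population loss with Gaussian inputs, and they give no convergence rate. Theorem 11 leaves the range $1\le\eta<4$ undecided. Theorem 15 assumes unitary weights, whereas the earlier recovery theorem allows some deviation from unitarity. Finally, we do not know whether the multiplicity hypothesis of Theorem 12 can be removed for complete orthonormal bases. Removing it would cover scalar neurons under one-sided translations of non-commutative groups.

## Appendix A. Proofs of Theoretical Results

We first fix notation. Let $\pi$ be the action of $G$ on the space $\mathcal X\otimes V$ of $V$-valued signals. Identify a unit $W$ with the operator
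$$A\colon V\to\mathcal X\otimes V,\qquad(Av)(g)=W(g)v .$$
Then $\|A\|=\|W\|$, and $W$ is normalized exactly when $A$ is an isometry.

The average $\mathcal T(M)=\mathbb E_g\,\pi(g)M\pi(g)^\dagger$ is the orthogonal projection onto the operators commuting with $\pi$. Let $P$ project onto the range of $A$, and put $T=\mathcal T(P)$. The minimum in Definition 5 equals $\|(I-P)\pi(g)A\|^2$, so
$$\varepsilon^2\|W\|^2=\mathrm{tr}\big(A^\dagger(I-T)A\big). \tag{2}$$

The eigenspaces of $T$ are invariant. We can therefore write $T=\sum_jt_jQ_j$, where $0\le t_j\le1$ and the $Q_j$ project onto orthogonal irreducible subspaces of dimensions $D_j$, with $\sum_jQ_j=I$. Moreover,
$$\mathrm{tr}(PQ_j)=t_jD_j,\qquad\mathrm{tr}(PT)=\mathrm{tr}\,T^2,\qquad\mathrm{tr}\,T=\mathrm{rank}\,A .$$

**Lemma 16.** *Let $Q$ project onto an irreducible subspace of $\mathcal X\otimes V$, of type $\rho$ and dimension $D$. Then $QA$ is a harmonic of type $\rho$. The coordinates of every element of this subspace lie in the span $\mathcal C_\rho$ of the entries of $\rho^\dagger$, which has dimension $D^2$.*

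*Proof.* Realize $\rho$ on the subspace itself, and let $X$ be evaluation at $1\in G$. Each $f$ in the subspace satisfies $f(g)=(g^{-1}\cdot f)(1)=X\rho(g)^\dagger f$. Take $Y=QA$. ∎

### A.1 Proof of Theorem 6

Rescale so that $\|W\|^2=d$. Let the extreme singular values of $x\mapsto W(x)$ be $\alpha/\sqrt d$ and $\beta/\sqrt d$. Then $\alpha\le1\le\beta$ and $\kappa=\beta/\alpha$. The Gram matrix of the entries $w_{ab}$ has spectrum in $[\alpha^2/d,\beta^2/d]$. Since $\|Av\|^2=\sum_a\|\sum_bw_{ab}v_b\|^2$, we get $\alpha^2I\preceq A^\dagger A\preceq\beta^2I$.

**Part 1.** If $\kappa\varepsilon\ge1/2$, take $\rho$ trivial and $\widetilde W=0$. Otherwise put $\theta=\varepsilon^2/\alpha^2\le\kappa^2\varepsilon^2<1/4$. From $AA^\dagger\succeq\alpha^2P$ and (2),
$$\sum_jt_j(1-t_j)D_j=\mathrm{tr}\big(P(I-T)\big)\le\theta d .$$
Let $Q$ be the sum of the $Q_j$ with $t_j>1/2$, and let $N=\mathrm{tr}\,Q$. Since $I-Q\preceq2(I-T)$, we have
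$$\|(I-Q)A\|^2\le2\varepsilon^2d .$$
In particular $Q\ne0$. Also,
$$N\le\mathrm{tr}\,T+\sum_{t_j>1/2}(1-t_j)D_j\le(1+2\theta)d .$$

Let $Q_1$ be a summand of $Q$ with the largest dimension $D$. By Lemma 16, the entries of $QA$ span a space of dimension at most $\sum_{t_j>1/2}D_j^2\le DN$. So the unit $QA$, as a map $\mathcal X\to\mathrm{End}(V)$, has rank at most $DN$. The unit $W$ has $d^2$ singular values of size at least $\alpha/\sqrt d$. The Eckart–Young theorem gives
$$2\varepsilon^2d\ge\frac{\alpha^2}{d}\,(d^2-DN).$$
Thus $DN\ge(1-2\theta)d^2$, and
$$(1-4\theta)d\le\frac{1-2\theta}{1+2\theta}\,d\le D\le N\le(1+2\theta)d .$$
This proves the bound on the dimension. It also shows that $Q-Q_1$ has rank at most $6\theta d$, whence
$$\|A-Q_1A\|^2=\|(I-Q)A\|^2+\|(Q-Q_1)A\|^2\le2\varepsilon^2d+6\beta^2\theta d\le8\kappa^2\varepsilon^2d .$$
Take $\widetilde W=Q_1A$.

**Part 2.** Now $A$ is an isometry and the $\sqrt d\,w_{ab}$ are orthonormal. Let $t$ be the largest eigenvalue of $T$. Let $Q_1$ be a corresponding irreducible projection, of type $\rho$ and dimension $D$. By (2), $c=\mathrm{tr}\,T^2/d\le t$. Also $tD\le\mathrm{tr}\,T=d$. If $\Pi_\rho$ projects onto $\mathcal C_\rho$, then Lemma 16 and Bessel's inequality give
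$$tD=\|Q_1A\|^2\le\sum_{a,b}\|\Pi_\rho w_{ab}\|^2\le\frac{D^2}{d}. \tag{3}$$
Altogether,
$$0<c\le t\le\min\left(\frac dD,\frac Dd\right). \tag{4}$$
Finally, $\|A-Q_1A\|^2=d-tD\le(1-c^2)d$. ∎

### A.2 Proof of Corollary 7

Apply Part 2 to each unit, obtaining $c_i,t_i,D_i,\rho_i$ and $\widetilde W_i$. Let $J=\{i:c_i^2>1/2\}$.

By (3) and (4), the projections onto $\mathcal C_{\rho_i}$ of the entries of $\sqrt{d_i}\,W_i$ have total squared norm at least $d_it_iD_i\ge c_i^2D_i^2$. For $i\in J$ this exceeds half of $\dim\mathcal C_{\rho_i}$. The entries of all units are jointly orthonormal, so by Bessel's inequality no two units in $J$ have the same type.

Write $\varepsilon_i=\varepsilon(W_i)$. For $i\in J$ we have $1-c_i^2\le2\varepsilon_i^2$. For $i\notin J$ we have $\varepsilon_i^2\ge1-2^{-1/2}>1/4$. In both cases $\|W_i-\widetilde W_i\|^2\le4\varepsilon_i^2d_i$, and summing gives the first bound. The second follows from
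$$\sum_{i\in J}D_i^2\ge\sum_{i\in J}c_i^2d_i^2\ge\sum_i(1-4\varepsilon_i^2)d_i^2 . \qquad ∎$$

### A.3 Proof of Proposition 9

Each entry of $\varphi(W,x)$ is a form $x^\dagger Mx$. The matrices $M$ are, up to conjugation, the blocks of $AA^\dagger$ with respect to a basis of $V$. Translation preserves their traces. For traceless $M$, Wick's formula gives $\mathbb E|x^\dagger Mx|^2=\|M\|^2$. Hence, for every unit,
$$\mathcal L(W)=\mathbb E_g\|\pi(g)AA^\dagger\pi(g)^\dagger-AA^\dagger\|^2=2\|AA^\dagger\|^2-2\|\mathcal T(AA^\dagger)\|^2. \tag{5}$$
For a normalized unit this is $2(d-\mathrm{tr}\,T^2)$, which equals $2d\varepsilon^2$ by (2).

For the second claim we use the inequality of Gebelein (1941), in its standard vector form. If $z,z'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm $r$, then $|\mathrm{Cov}(\sigma(z),\sigma(z'))|\le r\,\mathrm{Var}(\sigma)$. For fixed $g$, apply it to $W(x)$ and $W(g\cdot x)$, for which $r=|\langle W,g\cdot W\rangle|$. The expected squared difference is at least $2(1-r)\mathrm{Var}(\sigma)\ge(1-r^2)\mathrm{Var}(\sigma)$. Since $\mathbb E_g(1-r^2)=\varepsilon^2$, the claim follows. ∎

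### A.4 Proof of Theorem 10

By (5), $P$ is a local maximum of $F(P)=\|\mathcal T(P)\|^2$ among projections of rank $d$. Take unit vectors $u\in\mathrm{ran}\,P$ and $e\in\ker P$. Replacing $u$ by $u\cos s+e\sin s$ changes $P$ by
$$\Delta_s=\sin^2s\,(ee^\dagger-uu^\dagger)+\sin s\cos s\,(eu^\dagger+ue^\dagger),$$
and changes $F$ by $2\,\mathrm{tr}(T\Delta_s)+\|\mathcal T(\Delta_s)\|^2$. The first derivative vanishes for all $u,e$, so $T$ commutes with $P$.

On the eigenspace $H_t$ of $T$, the projection $P$ has trace $t\dim H_t$. Therefore $H_1\subseteq\mathrm{ran}\,P$ and $H_0\subseteq\ker P$. Every other eigenspace meets both $\mathrm{ran}\,P$ and $\ker P$ non-trivially. Let $H'$ be the sum of these other eigenspaces.

We claim that $H'$ is zero or irreducible. If $H'\ne0$, let $t\le t'$ be the extreme eigenvalues on $H'$. Choose $u\in H_t\cap\mathrm{ran}\,P$ and $e\in H_{t'}\cap\ker P$. For all small $s$,
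$$2(t'-t)\sin^2s+\|\mathcal T(\Delta_s)\|^2\le0 .$$
So $t=t'$, $\mathcal T(eu^\dagger+ue^\dagger)=0$ and $\mathcal T(ee^\dagger)=\mathcal T(uu^\dagger)$. These identities hold for all unit vectors $u\in H'\cap\mathrm{ran}\,P$ and $e\in H'\cap\ker P$. Every unit vector $y\in H'$ has the form $u\cos s+e\sin s$, so $\mathcal T(yy^\dagger)$ does not depend on $y$. Unit vectors in orthogonal invariant subspaces would give non-zero averages with orthogonal ranges. This proves the claim.

If $H_1=0$, the range of $A$ lies in $H'$, and Lemma 16 concludes the proof. Otherwise, the range of $A$ contains an irreducible subspace $A(V_1)$ of some dimension $D\le d$. By surjectivity, the $dD$ entries of $W|_{V_1}$ are linearly independent. By Lemma 16, they lie in a space of dimension $D^2$. Hence $D=d$, the range of $A$ is irreducible, and Lemma 16 applies again. ∎

### A.5 Proof of Theorem 11

Let $n=|G|$, and let $U$ be the $k\times n$ matrix of coordinates of the units in the basis of characters. Put
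$$S=UU^\dagger,\qquad p_{ml}=|U_{ml}|^2,\qquad R_m=S_{mm},\qquad\Omega_m=\sum_{m'\ne m}|S_{mm'}|^2,\qquad\gamma=\frac2\eta .$$
In this basis $\mathcal T$ extracts the diagonal. By (5), $\mathcal L_\eta/\eta$ equals
$$f(U)=\|S-I\|^2+\gamma\sum_m\Big(R_m^2-\sum_lp_{ml}^2\Big).$$

Set $\Lambda_{ml}=1-\gamma(R_m-p_{ml})$ and $K_l=S-\mathrm{diag}(\Lambda_{1l},\dots,\Lambda_{kl})$. Expanding $f(U+sZ)$ in $s$, a second-order critical point satisfies
$$(SU)_{ml}=\Lambda_{ml}U_{ml} \tag{6}$$
and $q(Z)\ge0$ for all $Z$. Here $q(Z)$ is half the coefficient of $s^2$:
$$q(Z)=\tfrac12\|UZ^\dagger+ZU^\dagger\|^2+\sum_lZ_l^\dagger K_lZ_l+2\gamma\sum_m\big(\mathrm{Re}\,(ZU^\dagger)_{mm}\big)^2-2\gamma\sum_{m,l}\big(\mathrm{Re}\,\overline{U_{ml}}Z_{ml}\big)^2,$$
where $Z_l$ is the $l$-th column of $Z$. In Steps 1–3 we assume $\gamma\le1/2$.

**Step 1: bounds on the Gram matrix.** Multiply (6) by $\overline{U_{ml}}$ and sum over $l$:
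$$R_m^2+\Omega_m=\sum_l\Lambda_{ml}\,p_{ml}. \tag{7}$$
As $\Lambda_{ml}\le1$, this gives $R_m\le1$, and hence $\Lambda_{ml}\ge1-\gamma$.

Let $\nu^2$ be the least eigenvalue of $S$. Since $k\le n$, there are unit vectors with $Uz=\nu y$ and $U^\dagger y=\nu z$. For $Z=\sqrt{-1}\,yz^\dagger$, the first and third terms of $q$ vanish. Thus $0\le q(Z)\le\nu^2-(1-\gamma)$, that is, $S\succeq(1-\gamma)I$.

Fix $m$ and a real number $t$. By (6), row $m$ of $\big(S-(1-\gamma R_m+\gamma t)I\big)U$ has entries $\gamma(p_{ml}-t)U_{ml}$. Its squared norm is at least $(1-\gamma)\Omega_m$. Since $\gamma\le1-\gamma$, we obtain
$$\Omega_m\le\gamma\sum_l(p_{ml}-t)^2p_{ml}\qquad\text{for all }t. \tag{8}$$
Taking $t=0$ gives $\Omega_m\le\gamma\sum_lp_{ml}^2$. Inserting this in (7), and using $R_m>0$, yields
$$R_m\ge\frac1{1+\gamma}. \tag{9}$$

Call a row *pure* if it has exactly one non-zero entry. For a pure row, (8) with $t=R_m$ gives $\Omega_m=0$, and then (7) gives $R_m=1$. So a pure row has unit norm and is orthogonal to all other rows. It remains to show that every row is pure.

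**Step 2: the pivot.** Suppose otherwise, and let $p=p_{ij}$ be the largest entry among the rows that are not pure. Pure rows vanish in column $j$, being orthogonal to row $i$. So $p$ is maximal in both its row and its column. Multiplying row $i$ by a phase, we may assume $U_{ij}=\sqrt p$.

Let $u$ be column $j$ and $v$ be row $i$. Write $R=R_i$, $\Omega=\Omega_i$, $C=\|u\|^2$, $\lambda=\Lambda_{ij}$, and
$$r=R-p>0,\qquad c=C-p,\qquad e=\lambda-R,\qquad h=\sum_l(p-p_{il})p_{il}\in[0,pr].$$
Equation (7) reads $Re=\Omega+\gamma h$. Equation (8) with $t=p$ gives $\Omega\le\gamma ph$. Consequently,
$$\Omega\le h/2,\qquad0\le e\le h/R\le r,\qquad e^2+\Omega=\lambda e-\gamma h. \tag{10}$$

From $e\ge0$ we get $R\le(1+\gamma p)/(1+\gamma)$. With (9), this gives $R-R_m\le p/3$ for all $m$. Hence
$$\Lambda_{mj}-\lambda=\gamma(R-R_m+p_{mj}-p)\le\gamma p/3 .$$
By (6), $C^2\le\big((U^\dagger U)^2\big)_{jj}=\sum_m\Lambda_{mj}p_{mj}\le\lambda C+\gamma pc/3$. Therefore
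$$\lambda(C-\lambda)\le C(C-\lambda)\le\gamma pc/3. \tag{11}$$
Since $\lambda\ge p$, it follows that $C-\lambda\le c/6$. As $c=(C-\lambda)+e+r$, we conclude that
$$c\le\tfrac65(r+e). \tag{12}$$

**Step 3: a descent direction.** Let $\mathbf e_i,\mathbf e_j$ be coordinate vectors, and take
$$Z=\lambda\,\mathbf e_i\mathbf e_j^\dagger-uv .$$
Then $UZ^\dagger+ZU^\dagger=ub^\dagger+bu^\dagger$, where $b=\lambda\mathbf e_i-S\mathbf e_i$. We have $b_i=e$ and $\|b\|^2=e^2+\Omega$. Equation (6) gives $u^\dagger b=0$ and $K_ju=0$. We now bound the four terms of $q(Z)$.

- The first equals $C(e^2+\Omega)$.
- In the second, column $j$ is $\lambda\mathbf e_i-\sqrt p\,u$ and contributes $\lambda^2(K_j)_{ii}=-\lambda^2e$. A column $l\ne j$ contributes
$$p_{il}\,u^\dagger(K_l-K_j)u=\gamma p_{il}\sum_m(p_{mj}-p_{ml})p_{mj}\le\gamma p\,p_{il}(p-p_{il}+c).$$
The total is at most $-\lambda^2e+\gamma p(h+rc)$.
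- The third equals $2\gamma\sum_m(\mathrm{Re}\,u_m\overline{b_m})^2\le2\gamma(pe^2+c\,\Omega)$.
- The fourth is at most $-2\gamma p(r+e)^2$, by keeping only the entry $(i,j)$.

Adding these and using the identity in (10),
$$q(Z)\le\lambda e(C-\lambda)+\gamma c(2\Omega-h)+\gamma prc-2\gamma pr(r+2e).$$
By (10), (11) and (12),
$$\frac{q(Z)}{\gamma p}\le c\Big(r+\frac e3\Big)-2r(r+2e)\le\frac85\,r(r+e)-2r(r+2e)<0 .$$
This contradiction proves the first claim.

**Step 4: small penalties.** Let $k=n$ and $\gamma>2$. Consider the matrix with rows $\mathbf e_1/\sqrt2,\ \mathbf e_1/\sqrt2,\ \mathbf e_3,\dots,\mathbf e_n$. There $f=1$, whereas the global minimum is 0. In a neighborhood, $R_m-p_{m2}\ge1/\gamma$ for every $m$. Put $C_2=\sum_mp_{m2}$. Since $\|UU^\dagger-I\|=\|U^\dagger U-I\|$, in that neighborhood
$$f\ge(1-C_2)^2+2\gamma\sum_mp_{m2}(R_m-p_{m2})\ge(1-C_2)^2+2C_2\ge1 . \qquad ∎$$

### A.6 Proof of Theorem 12

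Let $Q_l$ now project onto the isotypic components $\mathcal X_l$ of $\mathcal X$, and let $d_l$ be the dimension of the corresponding irreducible representation. The operator $\mathcal T(ww^\dagger)$ preserves each $\mathcal X_l$. If $\mathcal X_l$ is irreducible, it acts there as the scalar $\|Q_lw\|^2/d_l$. Otherwise $d_l=1$, and it acts as $Q_lww^\dagger Q_l$.

Equation (5) holds in this setting, with an extra factor 2 over the reals. Minimizing the loss is therefore equivalent to maximizing
$$F=\sum_{m,l}\|Q_lw_m\|^4/d_l .$$
Put $t_{ml}=\|Q_lw_m\|^2/d_l$ and $T_m=\sum_lt_{ml}Q_l$. For a skew-adjoint $B$, move each $w_m$ along $e^{sB}w_m$. Second-order criticality gives
$$\sum_m\mathrm{Re}\langle T_mw_m,Bw_m\rangle=0, \tag{13}$$
$$\sum_m\Big[2\sum_l\frac{(\mathrm{Re}\langle Q_lw_m,Bw_m\rangle)^2}{d_l}+\langle Bw_m,T_mBw_m\rangle+\mathrm{Re}\langle T_mw_m,B^2w_m\rangle\Big]\le0. \tag{14}$$

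Call a neuron *mixed* if it lies in no $\mathcal X_l$. A neuron that is not mixed lies in an irreducible subspace. Suppose that mixed neurons exist, and let $t=t_{ij}$ be maximal over mixed $i$ and all $j$. Write
$$u=w_i=\sqrt p\,e+\sqrt{1-p}\,y,\qquad z=\sqrt{1-p}\,e-\sqrt p\,y,$$
with unit vectors $e\in\mathcal X_j$ and $y\perp\mathcal X_j$, and with $0<p<1$. Put $\mu=\langle y,T_iy\rangle\in[0,t]$.

Take $B=zu^\dagger-uz^\dagger$. Then $Bu=z$ and $B^2u=-u$. For $m\ne i$ we have $Bw_m=-b_mu$ and $B^2w_m=-b_mz$, where
$$b_m=\langle z,w_m\rangle=\langle e,w_m\rangle/\sqrt{1-p}.$$
A neuron that is not mixed is orthogonal to $e$: it is either orthogonal to $\mathcal X_j$, or contained in $\mathcal X_j$ and orthogonal to $u$. Together with $\sum_m|b_m|^2\le1$, this gives
$$\tau:=\sum_{m\ne i}t_{mj}|b_m|^2\le t .$$

Equation (13) says that $\sum_{m\ne i}\mathrm{Re}\big(b_m\langle T_mw_m,u\rangle\big)=\sqrt{p(1-p)}\,(t-\mu)$. Since $z=(e-\sqrt p\,u)/\sqrt{1-p}$ and $T_me=t_{mj}e$, we obtain
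$$\sum_{m\ne i}\mathrm{Re}\big(b_m\langle T_mw_m,z\rangle\big)=\tau-p(t-\mu).$$
Also $\langle u,T_mu\rangle\ge p\,t_{mj}$. So the terms $m\ne i$ in (14) sum to at least $p(t-\mu)-(1-p)\tau$.

For $m=i$, both $\sum_l(\mathrm{Re}\langle Q_lu,z\rangle)^2/d_l$ and $\langle z,T_iz\rangle$ equal $(1-p)t+p\mu$, while $\langle u,T_iu\rangle=pt+(1-p)\mu$. The left side of (14) is thus at least
$$(1-p)(3t-\mu-\tau)+2p\mu\ge(1-p)t>0,$$
a contradiction. ∎

### A.7 Proof of Corollary 13

We use two published results. Relatively compact gradient trajectories of a real-analytic function converge to a critical point (Łojasiewicz, 1984). For a smooth self-map of a manifold with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Both objectives are analytic with compact sublevel sets, so every trajectory converges. At a critical point, the time-one map of the flow has differential $\exp(-\mathrm{Hess})$. Hence, for almost every initial point, the limit is second-order critical. ∎

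### A.8 Proof of Proposition 14

Let $\rho$ be the two-dimensional irreducible representation. Give the four scalar units the four entries of $\sqrt2\,\rho^\dagger$. Give the unit of size 2 the four one-dimensional characters, divided by $\sqrt2$. This layer is unitary, and by Example 8 each unit has $\varepsilon^2=1/2$.

Fix a unit, and let $T_0$ be its averaged projection. All irreducible subspaces of the range of $T_0$ have the same dimension $D$, where $\{d,D\}=\{1,2\}$. For a nearby unitary layer, $T$ is close to $T_0$, so its top eigenspace meets $\ker T_0$ trivially. The equivariant projection onto the range of $T_0$ is then injective on that eigenspace. Its irreducible subspaces therefore have dimension $D$, and (4) gives $\varepsilon^2\ge1/2$. By Proposition 9, the layer is a local minimum. It is not global, since the Fourier transform has loss zero. ∎

### A.9 Proof of Theorem 15

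In the basis given by the entries of $W$, the elements of $\mathcal B$ are block diagonal, with $U_i$ repeated $d_i$ times. So $\mathcal B$ is an algebra of dimension $n$. The projection $\Pi$ keeps the diagonal blocks and averages the repeated ones, so it does not increase the operator norm.

Let $\lambda_g$ be left translation by $g$. The $\lambda_g$ are orthonormal for $\|\cdot\|_2$; let $\Pi_G$ project onto their span. Permutations satisfy $\|\sigma-\sigma'\|_2^2=2d_H(\sigma,\sigma')$. Definition 5 says precisely that
$$\mathbb E_g\,\delta(\lambda_g)^2=\varepsilon^2 .$$

**Step 1: every translation is close to $\mathcal B$.** Comparing $\lambda_h\lambda_{h^{-1}g}$ with $(\Pi\lambda_h)(\Pi\lambda_{h^{-1}g})\in\mathcal B$ gives $\delta(\lambda_g)\le\delta(\lambda_h)+\delta(\lambda_{h^{-1}g})$. Averaging over $h$ yields $\delta(\lambda_g)\le2\varepsilon$.

**Step 2: a permutation close to $\mathcal B$ is close to a translation.** We claim that every permutation $\sigma$ satisfies
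$$\min_gd_H(\sigma,\lambda_g)\le(\delta(\sigma)+2\varepsilon)^2. \tag{15}$$
The operator $(1-\Pi_G)\Pi$ has squared Hilbert–Schmidt norm $n-\sum_g\|\Pi\lambda_g\|_2^2=n\varepsilon^2$. Put $M=\Pi\sigma$. The map $Z\mapsto M\,\Pi Z$ is a contraction with values in $\mathcal B$, so
$$\mathbb E_g\|(1-\Pi_G)(M\,\Pi\lambda_g)\|_2^2\le\varepsilon^2 .$$
Right multiplication by $\lambda_g$ is an isometry that preserves the span of the translations. Hence
$$\|(1-\Pi_G)M\|_2=\|(1-\Pi_G)(M\lambda_g)\|_2\le\|(1-\Pi_G)(M\,\Pi\lambda_g)\|_2+\delta(\lambda_g).$$
Averaging over $g$ bounds the left side by $2\varepsilon$. Thus $\|(1-\Pi_G)\sigma\|_2\le\delta(\sigma)+2\varepsilon$.

The coefficients of $\Pi_G\sigma$ are $a_g=1-d_H(\sigma,\lambda_g)$. They are non-negative and sum to one. So $\max_ga_g\ge\sum_ga_g^2=1-\|(1-\Pi_G)\sigma\|_2^2$, which proves (15).

**Step 3: every translation is approximated in the list.** Put $M_{bc}=n\,\Pi E_{cb}$. The $\sqrt n\,E_{cb}$ form an orthonormal basis and $\Pi$ has rank $n$, so $\mathbb E_{b,c}\|M_{bc}\|_2^2=1$. Moreover $\mathbb E_bM_{b,gb}=\Pi\lambda_g$. Therefore
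$$\mathbb E_{b,c}\|M_{bc}-\lambda_{cb^{-1}}\|_2^2=2-2\,\mathbb E_g\|\Pi\lambda_g\|_2^2=2\varepsilon^2 .$$
Rounding to a nearest permutation at most doubles each distance, so $\mathbb E_{b,c}\,d_H(\sigma_{bc},\lambda_{cb^{-1}})\le4\varepsilon^2$.

By Markov's inequality, more than half of the elements $g$ have some $\sigma_{bc}$ within $d_H$-distance $8\varepsilon^2$ of $\lambda_g$. Every element of $G$ is a product of two such elements. So, for each $g$, some product $\sigma=\sigma_{bc}\sigma_{b'c'}$ satisfies $d_H(\sigma,\lambda_g)\le16\varepsilon^2$. By Step 1, $\delta(\sigma)\le(\sqrt{32}+2)\varepsilon\le8/25$, so $\sigma$ is listed.

**Step 4: decoding.** By (15), each listed permutation is within $d_H$-distance $(10/25)^2=0.16$ of a translation. Distinct translations are at distance 1. The classes therefore correspond bijectively to the elements of $G$.

Let $\tau_g$ be the representatives. The composition $\tau_g\tau_h$ is within $0.32$ of $\lambda_{gh}$. It is thus within $0.48$ of $\tau_{gh}$, and at least $0.52$ from every other representative. So $g\mapsto\tau_g$ is an isomorphism. The list has at most $n^4$ elements, which gives the bound on the number of operations.

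Finally, suppose that $16\varepsilon^2<2/n$. Distinct permutations differ at two points or more, so Step 3 shows that $\lambda_g$ itself is listed. Then $\delta(\tau_g)\le\delta(\lambda_g)\le2\varepsilon$. By (15), $d_H(\tau_g,\lambda_g)\le16\varepsilon^2<2/n$, and so $\tau_g=\lambda_g$. ∎
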